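\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\bD}{\mathbf D}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{Convergent Simultaneous Learning and Optimization:\\ Necessity of Feedback and the Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

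\begin{abstract}
In a misspecified saddle point (SP) problem, the objective depends on a parameter that solves a separate learning problem. The two problems are solved simultaneously so that the iterates converge to an exact solution pair, but existing guarantees rely on strong convexity, sharpness, or a prescribed rate of learning. We determine what is possible when the learning problem is merely convex and has $d\ge2$ variables. First, no scheme whose learner ignores the optimization problem converges on all instances, whichever learning solution it selects. Second, we give a scheme with feedback from optimization to learning that converges on every instance, with residual $\tilde{\mathcal O}(K^{-1/(d-1)})$ after $K$ oracle calls. Third, this rate is optimal up to logarithmic factors among all convergent methods, including randomized ones. For minimization problems that are smooth in the parameter, the optimal exponent is $2/(d-1)$, even if the parameter enters linearly. Without the convergence requirement, the residual can be reduced geometrically. Thus convergence is possible, it requires feedback, and its cost is exponential in the number of learned parameters.
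\end{abstract}

\section{Introduction}\label{sec:intro}

Saddle point (SP) problems describe constrained programs, robust decisions and zero-sum games. Their parameters often have to be estimated from data by solving a second problem. Following Ahmadi and Yazdandoost Hamedani \cite{AH}, we consider the misspecified SP problem
\begin{equation}\label{eq:prob}
\begin{aligned}
&(\textit{Optimization}):&&\min_{x\in X}\max_{y\in Y}\ \Phi(x,y;\theta^*),\\
&(\textit{Learning}):&&\theta^*\in\Xi^*\triangleq\argmin_{\theta\in\Xi}\ \ell(\theta),
\end{aligned}
\end{equation}
where $X$, $Y$ and $\Xi\subset\R^d$ are compact convex sets, $\Phi(\cdot,\cdot;\theta)$ is convex--concave, and $\ell$ is convex. Both functions may be nonsmooth, so the learning problem may itself be an SP problem, with $\ell(\theta)=\max_w l(\theta,w)$. A \emph{solution pair} consists of any $\theta^*\in\Xi^*$ and any saddle point $z^*=(x^*,y^*)$ of $\Phi(\cdot,\cdot;\theta^*)$.

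A sequential method stops the learner and then optimizes, so the learning error stays in its answer. A simultaneous method keeps both processes running. Its purpose, as explained in \cite{AH,AS,JS}, is to obtain
\begin{equation}\label{eq:goal}
(z_K,\theta_K)\ \longrightarrow\ (z^*,\theta^*)\qquad\text{for some solution pair }(z^*,\theta^*).
\end{equation}
Either problem in \eqref{eq:prob}, taken alone, has efficient methods with convergent iterates under convexity only. It is natural to expect the same for the pair. We ask whether \eqref{eq:goal} can be achieved under convexity only, whether the learner can be designed independently of the optimizer, and what rate is then possible. This paper answers the three questions.

\subsection{Literature Review}

\paragraph{Misspecified Problems.}
Ahmadi and Shanbhag \cite{AS} and Jiang and Shanbhag \cite{JS} prove convergence of simultaneous schemes for convex programs and variational inequalities with a strongly convex learning problem. The first of these works also treats weakly sharp learning problems. Related methods use online optimization \cite{HK} or augmented Lagrangians \cite{AAS}, and nonlinear constraints are studied in \cite{DAHJ}. The closest work is \cite{AH}, which adapts the primal-dual method of \cite{HA} to \eqref{eq:prob} and obtains a gap of $\mathcal O(\log K/K)$ for strongly convex learning. In this standard design, information passes only from the learner to the optimizer.

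\paragraph{Selection among Multiple Solutions.}
When $\Xi^*$ is not a singleton, \cite{AH,YLL} optimize against its worst element. This leads to a bilevel problem, which is different from \eqref{eq:prob}. For convex bilevel problems, iterates approach the solution set under mild assumptions \cite{LTVP}, and they converge under geometric conditions on the lower level \cite{BCCH,BCH}. Zhang et al.\ \cite{ZCXZ} show that zero-respecting methods cannot approximate the bilevel optimal value within any prescribed number of steps. In \eqref{eq:prob} every learning solution is acceptable, and approximate solutions are easy to compute. The difficulty lies in making them converge.

\paragraph{Decision-aware Learning.}
Training a model with the downstream decision in mind can reduce the decision cost \cite{EG}. That approach changes the training loss. Here the loss is fixed, and the decision problem is used only to choose among its near-minimizers.

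\paragraph{Techniques.}
Bolte and Pauwels \cite{BP} construct smooth convex functions on which particular algorithms fail to converge. Our lower bounds concern all algorithms. They use the classical device of hiding a bump in an unexplored region \cite{NY}. Our method uses cutting planes with accuracy certificates \cite{NOR} and a functional form of Dudley's approximation of convex bodies \cite{Dudley}. Its selection step is a continuous version of the leftmost-path argument of computability theory \cite{JSo}, expressed with a space-filling curve as in global optimization \cite{SS}. Table~\ref{tab:comp} compares the guarantees.

\begin{table}[t]
\centering\small
\caption{Guarantees for misspecified problems. Feedback means that the parameter iterates depend on $\Phi$. The first three rows use the error measures of the cited works; the others use the residual \eqref{eq:res}. Here $s=1$ under Assumption~\ref{as:1} and $s=2$ under Assumption~\ref{as:2}.}\label{tab:comp}
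\begin{tabular}{@{}lllll@{}}
\toprule
Ref.\ / Result & Learning problem & Feedback & Convergent iterates & Rate\\
\midrule
\cite{AS} (minimization) & strongly convex & no & yes & $\mathcal O(1/K)$\\
\cite[Sec.~3]{AH} & strongly convex & no & not proved & $\mathcal O(\log K/K)$\\
\cite[Sec.~4]{AH} (pessimistic) & convex, relaxed & yes & not proved & $\mathcal O(1/\sqrt K)$\\
\midrule
Remark~\ref{rem:restart} & convex & no & not guaranteed & $e^{-\Omega(K)}$\\
Theorem~\ref{thm:sep} & convex & no & impossible & --\\
Theorem~\ref{thm:upper} & convex & yes & yes & $\tilde{\mathcal O}(K^{-s/(d-1)})$\\
Theorem~\ref{thm:lower} & convex & arbitrary & required & not $o(K^{-s/(d-1)})$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Contributions}
Our results for a merely convex learning problem with $d\ge2$ are the following.
\begin{itemize}
\item \textbf{Feedback is necessary.} For every rule that selects a learning solution without regard to $\Phi$, there is a smooth convex optimization problem on which no method converges for all learning losses (Theorem~\ref{thm:sep}). This holds even if the optimizer knows $\Phi$ completely. Hence no change of momentum, averaging, regularization or step-size in the optimizer extends the standard design to convex learning.
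\item \textbf{Feedback is sufficient.} Algorithm~\ref{alg:main} achieves \eqref{eq:goal} on every instance, with no uniqueness or error bound assumption. Its residual is $\tilde{\mathcal O}(K^{-1/(d-1)})$, and $\tilde{\mathcal O}(K^{-2/(d-1)})$ for minimization problems that are smooth in $\theta$ (Theorem~\ref{thm:upper}).
\item \textbf{Both rates are optimal up to logarithms.} The lower bound allows randomization, derivatives of all orders, and constants that depend on the instance (Theorem~\ref{thm:lower}). It holds even if the learning solution is promised to be unique. Moreover, a method that always converges must be this slow on some instance whose learning loss has quadratic growth.
\end{itemize}

\subsection{Motivating example}\label{sec:example}
The need for feedback already appears when the parameter is a median. Let $S_1,S_2,\dots$ be independent samples from an unknown distribution on $[-1,1]$, and consider
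\begin{equation}\label{eq:median}
(\textit{Optimization}):\ \min_{x\in[-1,1]^2} f(x)-\theta^*x_1,\qquad
(\textit{Learning}):\ \theta^*\in\argmin_{|\theta|\le1}\mathbb E|\theta-S_1|,
\end{equation}
with $f$ smooth and convex. Suppose the data suggest an interval of medians. The estimator settles at one of them, and the decision must eventually follow. A rare observation may then remove that point from the interval. The estimator moves slightly, but the optimal decision can move far, and this can happen infinitely often. An estimator that knows $f$ can instead look for a remaining median that supports the current decision. Corollary~\ref{cor:median} makes this precise.

\section{Preliminaries}\label{sec:pre}

\subsection{Assumptions and Definitions}
All spaces are finite-dimensional and Euclidean, and $Z\triangleq X\times Y$.

\begin{definition}
The gap and the residual of $(z,\theta)\in Z\times\Xi$ are
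\begin{equation}\label{eq:res}
\cG(z;\theta)\triangleq\max_{y'\in Y}\Phi(x,y';\theta)-\min_{x'\in X}\Phi(x',y;\theta),\qquad
\cE(z,\theta)\triangleq\cG(z;\theta)+\ell(\theta)-\ell^*,
\end{equation}
where $\ell^*=\min_\Xi\ell$. The loss has \emph{quadratic growth} if $\ell-\ell^*\ge c\dist(\cdot,\Xi^*)^2$ on $\Xi$ for some $c>0$.
\end{definition}

\begin{assumption}[class $\mathcal P_1$]\label{as:1}
The sets $X,Y,\Xi$ are nonempty, compact and convex, and $\Xi\subset\R^d$ has nonempty interior. The function $\Phi$ is convex in $x$ and concave in $y$, and $\ell$ is convex. Both are $M$-Lipschitz in all their variables. An oracle call at $(z,\theta)$ returns their values, a subgradient of $\ell$, and a subgradient in $x$ and a supergradient in $y$ of $\Phi$, each of norm at most $M$.
\end{assumption}

\begin{assumption}[class $\mathcal P_2$]\label{as:2}
In addition to Assumption~\ref{as:1}, $Y$ is a singleton, and $\nabla_\theta\Phi$ exists, is $M$-Lipschitz in $\theta$, and is returned by the oracle.
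\end{assumption}

Under Assumption~\ref{as:1}, $\cE$ is continuous and nonnegative, and its zeros are exactly the solution pairs.

\begin{definition}\label{def:method}
A \emph{method} is given $X,Y,\Xi,M$ and a random seed. It chooses each oracle call from the preceding answers, and after $K$ calls it outputs $(z_K,\theta_K)\in Z\times\Xi$, for every $K\ge1$. We write $\cE_K=\cE(z_K,\theta_K)$. The method is \emph{convergent} on a class if \eqref{eq:goal} holds almost surely on each instance of the class. It is \emph{one-way} if the sequence $\{\theta_K\}$ does not depend on $\Phi$.
\end{definition}

All rules are assumed measurable. Only oracle calls are counted, and constants in $\mathcal O(\cdot)$ may depend on $M$ and the three sets. We use two classical facts about the center-of-gravity method \cite{NY,NOR}, whose proofs are recalled in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:cut}
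Let $0<\eta\le1/2$.
\begin{enumerate}[(i)]
\item Consider a convex--concave function with bounded sub- and supergradients on a product of known compact convex sets. Then $\mathcal O(\log(1/\eta))$ first-order calls yield a point with duality gap at most $\eta$, and the saddle value within $\eta$. The constant depends only on bounds for the dimension, the diameter and the subgradients.
\item Applied to $\ell$ on $\Xi$, the center-of-gravity method produces decreasing compact convex sets containing $\Xi^*$, and stops only at a zero subgradient. If it has not stopped after $\mathcal O(\log(1/\eta))$ calls, its current set has width at most $\eta$, that is, it lies between two parallel hyperplanes at distance $\eta$.
\end{enumerate}
\end{lemma}

\begin{remark}[Small residuals are cheap]\label{rem:restart}
Applying Lemma~\ref{lem:cut}(i) to the learning problem and then to the optimization problem gives $\cE\le2\eta$ in $\mathcal O(\log(1/\eta))$ calls. Restarting with $\eta=\exp(-2^j)$, $j=1,2,\dots$, gives $\cE_K\le Ce^{-cK}$. When the gradients are Lipschitz, restarts of mirror-prox \cite{Nem} give $\cE_K=\mathcal O(1/K)$ with no dependence on the dimension. All cluster points of these sequences are solution pairs, but nothing forces the sequences to converge.
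\end{remark}

\section{Proposed Method}\label{sec:method}
The method ranks all pairs $(z,\theta)$ once, and reports the first pair that the available information has not excluded. To define the ranking, fix a continuous surjection
\[
\gamma=(\gamma_z,\gamma_\theta):[0,1]\to Z\times\Xi,
\]
for example a Peano curve onto a large cube followed by the projection onto $Z\times\Xi$. For a nonempty closed set $T\subseteq Z\times\Xi$, let $\tau(T)\triangleq\min\gamma^{-1}(T)$.

\begin{lemma}\label{lem:first}
Let $T,T_1,T_2,\dots$ be nonempty closed subsets of $Z\times\Xi$, with $T\subseteq T_j$ for all large $j$. Suppose that every cluster point of every sequence $p_j\in T_j$ lies in $T$. Then $\gamma(\tau(T_j))\to\gamma(\tau(T))$.
\end{lemma}
\begin{proof}
The inclusion gives $\tau(T_j)\le\tau(T)$ for large $j$. If $\bar\tau$ is a cluster point of $\{\tau(T_j)\}$, then $\gamma(\bar\tau)\in T$, so $\bar\tau\ge\tau(T)$. Hence $\tau(T_j)\to\tau(T)$, and $\gamma$ is continuous.
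\end{proof}

It remains to construct the sets $T_j$ with few calls. A \emph{cell} is a product $Q=X'\times Y'$ of nonempty compact convex subsets of $X$ and $Y$. Intersecting $Z$ with uniform grids gives covers $\mathcal Q_j$ of $Z$ by at most $j$ cells whose largest diameter tends to zero. By the minimax theorem, the best residual in a cell is
\begin{equation}\label{eq:cell}
R_Q(\theta)\triangleq\min_{z\in Q}\cE(z,\theta)
=\min_{X'}\max_{Y}\Phi(\cdot,\cdot;\theta)-\min_{X}\max_{Y'}\Phi(\cdot,\cdot;\theta)+\ell(\theta)-\ell^*.
\end{equation}
Apply Lemma~\ref{lem:cut}(i) to these two SP problems and to $\ell$. With $\mathcal O(\log(1/\eta))$ calls we obtain $R_Q(\theta)$ within $3\eta$. Taking $x$ from the first SP problem and $y$ from the second, we also obtain $z\in Q$ with $\cE(z,\theta)\le R_Q(\theta)+2\eta$.

\begin{lemma}\label{lem:model}
Consider an instance of $\mathcal P_s$, $s\in\{1,2\}$. Put $M'=M+M\max_\Xi\|\theta\|$ and $c_0=6M'+6$. Let $Q$ be a cell, and let $C\subseteq\Xi$ be a known compact convex set of width at most $\eta\le1/2$. Then $\mathcal O(\eta^{-(d-1)/s}\log(1/\eta))$ calls yield a continuous function $\hat R_Q$ with $|\hat R_Q-R_Q|\le c_0\eta$ on $C$.
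\end{lemma}
\begin{proof}
Let $s=1$. A maximal $\eta$-separated set $\mathcal N\subseteq C$ has $\mathcal O(\eta^{-(d-1)})$ points, because the $\eta$-neighborhood of $C$ has volume $\mathcal O(\eta)$. For $q\in\mathcal N$, compute an estimate $\hat r_q$ of $R_Q(q)$ within $3\eta$. Since $R_Q$ is $3M$-Lipschitz, the function $\min_{q\in\mathcal N}\{\hat r_q+3M\|\theta-q\|\}$ has error at most $(3+6M)\eta$ on $C$.

Let $s=2$, and define $W_{X'}(\theta)=\max_{x\in X'}\{\frac M2\|\theta\|^2-\Phi(x;\theta)\}$. The expression in braces is convex in $\theta$ and concave in $x$, and
\[
R_Q=W_X-W_{X'}+\ell-\ell^*.
\]
It suffices to approximate each $W\in\{W_X,W_{X'},\ell\}$. Such a $W$ is convex and has a subgradient of norm at most $M'$ at every point of $\Xi$. Let $\Pi$ be the orthogonal projection onto the $(d-1)$-dimensional subspace parallel to the hyperplanes enclosing $C$. In that subspace, take a $\sqrt\eta$-net $\mathcal N$ of the ball of radius $M'+\max_\Xi\|\theta\|$ about the origin, with $\mathcal O(\eta^{-(d-1)/2})$ points. Set
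\[
e(q)=\min_{\theta'\in C}\Big\{W(\theta')+\tfrac12\|\Pi\theta'-q\|^2\Big\},\qquad
\hat W(\theta)=\max_{q\in\mathcal N}\Big\{e(q)-\tfrac12\|\Pi\theta-q\|^2\Big\}.
\]
Clearly $\hat W\le W$ on $C$. For the other direction, let $g$ be a subgradient at $\theta\in C$ with $\|g\|\le M'$, and choose $q=\Pi(\theta+g)+\Delta\in\mathcal N$ with $\|\Delta\|^2\le\eta$. For $\theta'\in C$ and $p=\Pi(\theta'-\theta)$, the width bound gives $W(\theta')\ge W(\theta)+\langle\Pi g,p\rangle-M'\eta$. Therefore
\[
W(\theta')+\tfrac12\|\Pi\theta'-q\|^2-\tfrac12\|\Pi\theta-q\|^2
\ge W(\theta)-M'\eta+\tfrac12\|p\|^2-\langle\Delta,p\rangle
\ge W(\theta)-(M'+\tfrac12)\eta .
\]
Each $e(q)$ is the value of a convex--concave SP problem, so Lemma~\ref{lem:cut}(i) gives it within $\eta$. Including the estimate of $\ell^*$, the total error is at most $3(M'+\frac32)\eta+\eta\le c_0\eta$.
\end{proof}

\begin{algorithm}[t]
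\caption{Simultaneous learning and optimization with feedback}\label{alg:main}
\begin{algorithmic}[1]
\Require the curve $\gamma$, the covers $\mathcal Q_j$, and $\eta_j=2^{-j}$
\For{$j=1,2,\dots$}
\State Continue the method of Lemma~\ref{lem:cut}(ii) until its set $C_j$ has width at most $\eta_j$.
\Statex\hspace{\algorithmicindent}If that method has stopped at a point $\bar\theta$, set $C_j=\{\bar\theta\}$.
\State For each $Q\in\mathcal Q_j$, construct $\hat R_Q$ on $C_j$ by Lemma~\ref{lem:model} with $\eta=\eta_j$.
\State $T_j\gets\bigcup_{Q\in\mathcal Q_j}Q\times\{\theta\in C_j:\hat R_Q(\theta)\le c_0\eta_j\}$
\State $(\tilde z^j,\theta^j)\gets\gamma(\tau(T_j))$
\State Choose $Q\in\mathcal Q_j$ with $\tilde z^j\in Q$ and $\hat R_Q(\theta^j)\le c_0\eta_j$.
\State Compute $z^j\in Q$ with $\cE(z^j,\theta^j)\le R_Q(\theta^j)+2\eta_j$.
\State Output $(z^j,\theta^j)$ until the next epoch ends.
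\EndFor
\end{algorithmic}
\end{algorithm}

The feedback in Algorithm~\ref{alg:main} occurs in lines 4--5, where the choice of $\theta^j$ depends on which decisions each parameter supports.

\begin{theorem}\label{thm:upper}
Let $d\ge2$ and $s\in\{1,2\}$. On every instance of $\mathcal P_s$, the outputs of Algorithm~\ref{alg:main} converge to a solution pair of \eqref{eq:prob}, and
\[
\cE_K=\mathcal O\Big(\big(\log^2K/K\big)^{s/(d-1)}\Big).
\]
\end{theorem}
\begin{proof}
The sets $C_j$ decrease. Their intersection $C_\infty$ either contains $\Xi^*$ or equals $\{\bar\theta\}\subseteq\Xi^*$. Hence the closed set $T=\{(z,\theta)\in Z\times C_\infty:\cE(z,\theta)=0\}$ is nonempty. If $(z,\theta)\in T$ and $z\in Q\in\mathcal Q_j$, then $R_Q(\theta)=0$, so $\hat R_Q(\theta)\le c_0\eta_j$. Thus each $T_j$ is a closed set containing $T$, and the algorithm is well defined.

If $(z,\theta)\in T_j$, then $\theta\in C_j$, and some cell of $\mathcal Q_j$ containing $z$ has a point $z'$ with $\cE(z',\theta)\le2c_0\eta_j$. The cell diameters tend to zero and $\cE$ is continuous, so the hypothesis of Lemma~\ref{lem:first} holds. Therefore $(\tilde z^j,\theta^j)$ converges to a point of $T$. So does $(z^j,\theta^j)$, because $z^j$ and $\tilde z^j$ share a cell.

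By lines 6--7, $\cE(z^j,\theta^j)\le(2c_0+2)2^{-j}$. Put $\nu=(d-1)/s$. By Lemmas~\ref{lem:cut} and~\ref{lem:model}, the first $j+1$ epochs use $\mathcal O(j^22^{\nu j})$ calls. If the output at time $K$ comes from epoch $j$, then $2^{-\nu j}=\mathcal O(j^2/K)$. This proves the rate when $2^{\nu j}\le K$. In the remaining case $2^{-\nu j}<1/K$.
\end{proof}

\section{Multiple Learning Solutions}\label{sec:sep}
We now show that feedback cannot be removed. In this section and the next, the oracle is stronger than before: it accepts any $\theta\in\R^d$ and returns all derivatives of $\Phi$ and $\ell$ that exist at the queried point.

Let $m=d-1\ge1$ and $\Xi=[-1,1]^d$, and write $\theta=(u,\zeta)\in\R^m\times\R$. The norm $\|\cdot\|_{C^s}$ is the largest supremum norm of the derivatives of orders $0,\dots,s$.

\begin{definition}[test class $\mathcal H_s$]\label{def:test}
Let $s\ge1$ be an integer. In an instance of $\mathcal H_s$, the loss $\ell$ is convex on $\R^d$, has a $1$-Lipschitz gradient, and attains its global minimum in $\Xi$. The set $Y$ is a singleton. For some nonnegative $\psi_1,\psi_{-1}\in C^s(\R^m)$ with $\|\psi_{\pm1}\|_{C^s}\le1/40$, and
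\[
\beta(v,t)\triangleq\psi_1(v)(t-1)^2+\psi_{-1}(v)(t+1)^2,
\]
the objective is
\[
\Phi(x;\theta)=\begin{cases}
\beta(u,t), & x=t\in[-1,1],\quad\text{if }s=1,\\[2pt]
\frac12\|v\|^2+\beta(v,t)-\langle u,v\rangle, & x=(v,t)\in[-1,1]^m\times[-1,1],\quad\text{if }s\ge2.
\end{cases}
\]
When $s=1$, we use the convention $v=u$. The coordinate $t$ of $x_K$ is denoted by $t_K$.
\end{definition}

\begin{lemma}\label{lem:gadget}
We have $\mathcal H_s\subseteq\mathcal P_{\min\{s,2\}}$, with $M$ depending only on $d$, and $\nabla_x\Phi$ is Lipschitz in $(x,\theta)$. If $\sigma\in\{1,-1\}$, $\theta\in\Xi$ and $\psi_{-\sigma}(u)=0$, then
\begin{equation}\label{eq:gap}
\cG(x;\theta)=\tfrac12\|v-u\|^2+\beta(v,t).
\end{equation}
If also $\psi_\sigma(u)>0$, then every minimizer of $\Phi(\cdot;\theta)$ has $t=\sigma$.
\end{lemma}

For $s\ge2$, the optimization problem is thus a smooth convex minimization with an unknown linear term. Next we describe the losses. A \emph{ball} is a closed Euclidean ball of positive radius in $\R^m$, and $aB$ is the ball concentric with $B$ with $a$ times its radius. A \emph{list} is a sequence $\bD=(D_1\supseteq D_2\supseteq\cdots)$ of balls in the unit ball. The next lemma encodes a list in the solution set of a loss, so that finitely many calls reveal only finitely many entries.

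\begin{lemma}\label{lem:hide}
There are two families of losses $\ell_{\xi,\bD}$, indexed by $\xi\in\{0,1\}^{\mathbb N}$ and lists $\bD$, with the following properties.
\begin{enumerate}[(i)]
\item Each loss is convex with a $1$-Lipschitz gradient. Its minimum is $0$, attained exactly on $(\bigcap_iD_i)\times\{\zeta_\xi\}$, where $\zeta_\xi\in[0,1/2]$.
\item For every $n$ and ball $B$ there is $\mu(n,B)>0$ such that $\ell_{\xi,\bD}(u,\zeta)\ge\mu(n,B)$ whenever $D_n=B$ and $u\notin2B$.
\item The losses of the first family are $C^\infty$. Those of the second family have quadratic growth whenever $\bD$ is eventually constant.
\item Fix a method, $\Phi$, $\bD$, $K$ and $\delta>0$. Run the method on $(\Phi,\ell_{\xi,\bD})$, where $\xi$ consists of fair bits independent of each other and of the seed. For all large $N$, the following holds with probability at least $1-\delta$: for every list $\bD'$ sharing its first $N$ entries with $\bD$, the losses $\ell_{\xi,\bD'}$ and $\ell_{\xi,\bD}$ agree near each of the first $K$ queried points.
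\end{enumerate}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:lemmas}. Fix a $C^\infty$ function $\chi:\R\to[0,1]$ that equals $1$ on $[-3,3]$ and $0$ outside $(-4,4)$. For a ball $B$ with center $c$ and radius $r\le1$, define
\begin{equation}\label{eq:kappa}
\kappa_B(v)\triangleq\chi(\|v-c\|/r).
\end{equation}
This function is $C^\infty$, equals $1$ on $3B$, vanishes outside $4B$, and satisfies $\|\kappa_B\|_{C^s}=\mathcal O(r^{-s})$.

A \emph{selection rule} assigns to each loss a point $\vartheta(\ell)\in\Xi^*$, which may depend on the random seed but not on $\Phi$. Examples are the minimum-norm solution, the limit of projected gradient descent, and the limit of any other convergent learner.

\begin{theorem}\label{thm:sep}
Let $d\ge2$. For every selection rule $\vartheta$ there is a $C^\infty$ objective $\Phi$, of the form used in $\mathcal H_2$, with the following property. For every method, even one that knows $\Phi$, and every $q>2/3$, there is a $C^\infty$ loss $\ell$ with $(\Phi,\ell)\in\mathcal H_2$ and
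\[
\PP\big(x_K\text{ converges to a minimizer of }\Phi(\cdot;\vartheta(\ell))\big)<q.
\]
\end{theorem}
\begin{proof}
We use the first family in Lemma~\ref{lem:hide}. Probabilities refer to the seed and the random bits $\xi$.

\emph{Construction of $\Phi$.} Consider the tree of finite increasing sequences $\alpha=(N_1<\dots<N_j)$ of positive integers, and write $|\alpha|=j$. To each node we attach a ball $B_\alpha$ and a list $\bD^\alpha$ that is eventually equal to $B_\alpha$. At the root, take the ball of radius $1/4$ about the origin and the constant list.

Given a node $\alpha$, let $u_\alpha\in B_\alpha$ be the $u$-component of $\vartheta(\ell_{\xi,\bD^\alpha})$. Since $B_\alpha$ contains arbitrarily many disjoint balls, there is a ball $A_\alpha$ with
\[
4A_\alpha\subseteq B_\alpha,\qquad\PP(u_\alpha\in4A_\alpha)\le2^{-|\alpha|}.
\]
For the children $(\alpha,N)$, choose balls such that the sets $4B_{(\alpha,N)}$ are pairwise disjoint subsets of $A_\alpha$. The list $\bD^{(\alpha,N)}$ keeps the first $N$ entries of $\bD^\alpha$ and equals $B_{(\alpha,N)}$ afterwards.

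The function $e_\alpha=\kappa_{B_\alpha}-\kappa_{A_\alpha}$ is nonnegative, equals $1$ on $B_\alpha\setminus4A_\alpha$, and vanishes outside $4B_\alpha\setminus3A_\alpha$. The latter sets are pairwise disjoint: incomparable nodes have disjoint balls $4B_\alpha$, and a proper descendant $\alpha'$ of $\alpha$ has $4B_{\alpha'}\subseteq A_\alpha$. Enumerate the nodes, give the $n$th node the weight $a_\alpha=2^{-n}/(40\|e_\alpha\|_{C^{n+1}})$, and set
\[
\psi_\sigma=\sum_{\alpha:\,(-1)^{|\alpha|}=\sigma}a_\alpha e_\alpha,\qquad\sigma=\pm1.
\]
These functions are $C^\infty$, with $\|\psi_\sigma\|_{C^2}\le1/40$, and they define $\Phi$. By Lemma~\ref{lem:gadget}, if $u\in B_\alpha\setminus4A_\alpha$, then every minimizer of $\Phi(\cdot;\theta)$ has $t=(-1)^{|\alpha|}$.

\emph{Construction of $\ell$.} Suppose that a method succeeds with probability at least $q$ on every loss of the family. We build a path $\alpha_0,\alpha_1,\dots$ from the root. In the run on $\ell_{\xi,\bD^{\alpha_j}}$ we have $\PP(t_K\to(-1)^j)\ge q-2^{-j}$. Hence there is $K_j\ge j+1$ such that, in this run,
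\[
\PP\big((-1)^jt_{K_j}\ge\tfrac12\big)\ge q-2\cdot2^{-j}.
\]
Take $N$, larger than all entries of $\alpha_j$, from Lemma~\ref{lem:hide}(iv) with $K=K_j$ and $\delta=2^{-j}$. Set $\alpha_{j+1}=(\alpha_j,N)$.

Along the path each entry of the list eventually stops changing, which defines a list $\bD$. It shares the first $N$ entries with $\bD^{\alpha_j}$, where $N$ is the number chosen at step $j$. So with probability at least $1-2^{-j}$, the runs for these two lists receive the same first $K_j$ answers. In the run on $\ell_{\xi,\bD}$, therefore,
\[
\PP\big((-1)^jt_{K_j}\ge\tfrac12\big)\ge q-3\cdot2^{-j}\qquad\text{for all }j.
\]
By the reverse Fatou lemma, $t_K\ge1/2$ infinitely often with probability at least $q$, and the same holds for $t_K\le-1/2$. Thus $x_K$ converges with probability at most $2(1-q)<q$. The same bound holds for some fixed $\xi$, which is a contradiction.
\end{proof}

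\begin{corollary}\label{cor:oneway}
For $d\ge2$, no one-way method is convergent on $\mathcal H_2$, and hence none is convergent on $\mathcal P_1$ or $\mathcal P_2$.
\end{corollary}
\begin{proof}
For such a method, $\vartheta(\ell)=\lim_K\theta_K$ would be a selection rule contradicting Theorem~\ref{thm:sep}.
\end{proof}

\begin{remark}
Multiple solutions are needed in both problems. If $\Xi^*$ is a singleton, any convergent learner can be paired with the decisions of Algorithm~\ref{alg:main}. If the saddle point at $\theta^*=\lim\theta_K$ is unique, then $\cE_K\to0$ already forces $z_K$ to converge.
\end{remark}

The separation also holds when the learner receives raw samples. In that model one parameter is enough.

\begin{corollary}\label{cor:median}
Consider problem \eqref{eq:median}, where estimates and decisions at time $n$ are functions of $S_1,\dots,S_n$.
\begin{enumerate}[(i)]
\item For every smooth convex $f$, there are decisions and estimates $(x_n,\theta_n)$ that converge almost surely to a solution pair under every distribution.
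\item Let $\theta_n$ be any estimator that converges almost surely to a median $\theta_\infty$ under every distribution. There is a $C^\infty$ convex $f$ for which no decision rule $x_n$ converges almost surely, under every distribution, to a minimizer of $f(x)-\theta_\infty x_1$.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) Let $\hat\cE_n$ be the residual formed with the empirical loss. Hoeffding's inequality on a grid of mesh $1/n$ and the Borel--Cantelli lemma show that, almost surely, $\sup|\hat\cE_n-\cE|\le n^{-1/3}$ for all large $n$. Apply Lemma~\ref{lem:first} with $T_n=\{\hat\cE_n\le n^{-1/3}\}$ and $T=\{\cE=0\}$.

(ii) Given a list $\bD$ of intervals, draw an index $I$ with $\PP(I=i)=2^{-i}$, and let the sample be an endpoint of $D_I$ chosen by a fair coin. The loss is $\sum_i2^{-i}\dist(\theta,D_i)$ plus a constant, so the medians are the points of $\bigcap_iD_i$. Use the same indices and coins for all lists. With probability at least $1-n2^{-N}$, the first $n$ samples depend only on $D_1,\dots,D_N$. These facts replace Lemma~\ref{lem:hide}(i) and (iv) in the proof of Theorem~\ref{thm:sep}. That proof now applies with $m=1$, $\theta=u$, no bits $\xi$, and $u_\alpha$ equal to $\theta_\infty$ under the list $\bD^\alpha$.
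\end{proof}

\section{Optimality of the Rate}\label{sec:lower}
Algorithm~\ref{alg:main} searches a set of dimension $d-1$ exhaustively, although both problems in \eqref{eq:prob} are convex. The next theorem shows that every convergent method pays a comparable cost.

\begin{theorem}\label{thm:lower}
Let $d\ge2$, let $s\ge1$ be an integer, and let $\rho_K>0$ satisfy $\rho_K=o(K^{-s/(d-1)})$. For every method, the following statements hold.
\begin{enumerate}[(i)]
\item There is an instance of $\mathcal H_s$, with a $C^\infty$ loss and a unique learning solution, on which almost surely either $\{x_K\}$ has no limit or $\limsup_K\cE_K/\rho_K=\infty$.
\item Suppose that $\{x_K\}$ converges with probability greater than $1/2$ on every instance of $\mathcal H_s$. Then there is an instance of $\mathcal H_s$, whose loss has quadratic growth, on which $\limsup_K\cE_K/\rho_K=\infty$ with probability at least $1/4$.
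\end{enumerate}
\end{theorem}
\begin{proof}
The construction and its analysis are given in Appendix~\ref{app:lower}.
\end{proof}

The idea is as follows. After $K$ calls, the apparent learning solution set contains an unexplored ball of radius about $K^{-1/(d-1)}$. A preference for $t=1$ of strength $K^{-s/(d-1)}$ can be reversed inside this ball without violating $C^s$ smoothness. A method with a smaller residual must follow the preference before it has found the ball. We then confine the learning solutions to the ball and repeat.

\begin{corollary}\label{cor:exponent}
Let $d\ge2$ and $s\in\{1,2\}$. Consider the exponents $a$ for which some convergent method satisfies $\cE_K=\mathcal O(K^{-a})$ almost surely on every instance of $\mathcal P_s$, with a constant that may depend on the instance and the seed. Their supremum is $s/(d-1)$.
\end{corollary}
\begin{proof}
Combine Theorems~\ref{thm:upper} and~\ref{thm:lower}(i) with Lemma~\ref{lem:gadget}.
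\end{proof}

\begin{remark}
For every $\theta^*\in\Xi^*$ we have $\cE_K\le\cG(z_K;\theta^*)+3M\|\theta_K-\theta^*\|$. Theorem~\ref{thm:lower} therefore also bounds from below the sum of the gap at an exact parameter and the parameter error. Under strongly convex learning, these quantities are $\mathcal O(\log K/K)$ in \cite{AH}.
\end{remark}

\section{Conclusion}
Simultaneous learning and optimization can be made to converge under convexity alone. For this, the learned parameter must depend on the optimization problem, and the best possible rate has exponent $1/(d-1)$, or $2/(d-1)$ for minimization that is smooth in the parameter. Consequently, a guarantee that combines convergent iterates with a dimension-free polynomial rate needs a further assumption, and uniqueness of the learning solution is not enough. Our results concern compact domains and count only oracle calls. We have not determined whether the logarithmic factor in Theorem~\ref{thm:upper} is necessary.

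\appendix

\section{Supporting Lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:cut}]
(i) Let $P$ be the product set, of dimension $n\ge1$ and diameter at most $R$, with volumes measured in its affine hull. The case of a single point is trivial. Let $F$ consist of the subgradient and the negative supergradient, with $\|F\|\le G$. At step $k$, query the centroid $p_k$ of
\[
P_k=\{p\in P:\langle F(p_i),p-p_i\rangle\le0\text{ for all }i<k\}.
\]
If $\langle F(p_k),\cdot\rangle$ is constant on $P$, then $p_k$ is a saddle point. Otherwise, Gr\"unbaum's theorem \cite{Gru} states that the cut through the centroid retains at most a fraction $1-1/e$ of the volume.

Put $\omega=\min\{1,\eta/(GR)\}$ and choose $N$ with $(1-1/e)^N<\omega^n$. For each $p\in P$, the set $(1-\omega)p+\omega P$ has larger volume than $P_{N+1}$, so one of its points violates a cut. Hence $\min_{k\le N}\langle F(p_k),p_k-p\rangle\le G\omega R\le\eta$. The minimax theorem gives convex weights $w_k$ with $\max_{p\in P}\sum_kw_k\langle F(p_k),p_k-p\rangle\le\eta$. By convexity and concavity, $\sum_kw_kp_k$ has duality gap at most $\eta$. The function value there is within $\eta$ of the saddle value.

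(ii) Use the same iteration with $P=\Xi$ and subgradients of $\ell$. Every cut retains $\Xi^*$, and the volume decreases geometrically until a zero subgradient occurs. By John's theorem, $P_k$ contains an ellipsoid whose concentric dilation by $d$ contains $P_k$. In the direction of its shortest axis, $P_k$ has width $\mathcal O(\operatorname{vol}(P_k)^{1/d})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gadget}]
The Lipschitz bounds follow from Definition~\ref{def:test}, and convexity in $x$ is clear for $s=1$. Let $s\ge2$ and $\Lambda=1/40$. A nonnegative function $\psi$ on $\R^m$ with $\|\nabla^2\psi\|\le\Lambda$ satisfies $\|\nabla\psi\|^2\le2\Lambda\psi$, as a gradient step with step-size $1/\Lambda$ shows. Put $e=t-\sigma$, so that $|e|\le2$. The second derivative of $\psi(v)(t-\sigma)^2$ in a direction $(\dot v,\dot t)$ is
\[
e^2\langle\nabla^2\psi\,\dot v,\dot v\rangle+4e\dot t\langle\nabla\psi,\dot v\rangle+2\psi\dot t^2 .
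\]
The middle term has absolute value at most $2\psi\dot t^2+4e^2\Lambda\|\dot v\|^2$. So the sum is at least $-5e^2\Lambda\|\dot v\|^2\ge-\frac12\|\dot v\|^2$. Adding the two terms of $\beta$ shows that $\frac12\|v\|^2+\beta$ is convex.

The right side of \eqref{eq:gap} differs from $\Phi$ by a function of $\theta$ alone. It is nonnegative and vanishes at $v=u$, $t=\sigma$, so it equals the gap. If $\psi_\sigma(u)>0$, it has no other zero.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
Let $h\in C^1(\R)$ vanish on $(-\infty,0]$, with $0<h''\le1$ on $(0,1)$ and $h''=0$ on $(1,\infty)$. Then $h$ is convex, positive on $(0,\infty)$, and $0\le h'\le1$. For the first family take $h\in C^\infty$. For the second take $h''=1$ on $(0,1)$.

For a small constant $0<\lambda\le1/2$, define
\[
b_i=\lambda2^{-i^2},\qquad\zeta_i=\sum_{k\le i}\xi_kb_k,\qquad\zeta_\xi=\lim_i\zeta_i,\qquad
\chi_i(\zeta)=\chi\big(2^i(\zeta-\zeta_{i-1})\big),
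\]
where $\zeta_0=0$. We have $\sum_{k\ge i}b_k\le2b_i\le2^{-i}$. Hence $\zeta_\xi\in[0,1/2]$, and $\chi_i(\zeta)=1$ when $|\zeta-\zeta_\xi|\le2^{-i}$. Since $\sum_{k>i}b_k<b_i$, the map $\xi\mapsto\zeta_\xi$ is injective. If $D_i$ has center $c$ and radius $r$, put $g_i(u)=\|u-c\|^2-r^2$. The loss is
\begin{gather*}
\ell_{\xi,\bD}(u,\zeta)=\tfrac14H(\zeta)^2+\sum_{i\ge1}b_i\,h\big(J_i(u,\zeta)\big),\\
H(\zeta)=\zeta-\sum_{i\ge1}\xi_ib_i\chi_i(\zeta),\qquad J_i(u,\zeta)=\frac{g_i(u)}{i}+\chi_i(\zeta)-1.
\end{gather*}

\emph{(i)} In this paragraph, $C$ denotes constants that depend only on $\chi$. We have $|H'-1|\le C\lambda$ and $|H''|\le C\lambda$. Also, $H''$ vanishes outside $[-3,3]$, and $|H|\le4$ on that interval. Thus $|(H^2/4)''-1/2|\le C\lambda$. The Hessian of $h(J_i)$ is, almost everywhere,
\[
h''(J_i)\nabla J_i\nabla J_i^\top+h'(J_i)\nabla^2J_i .
\]
Where $h''(J_i)\ne0$, we have $g_i\le2i$ and hence $\|\nabla g_i\|^2\le12i$. This Hessian therefore has norm at most $C4^i$. Since $g_i$ is convex, it is also bounded below by $-C4^i\,\mathbf e\mathbf e^\top$, where $\mathbf e$ is the unit vector of the coordinate $\zeta$. As $\sum_ib_i4^i\le C\lambda$, a sufficiently small $\lambda$ makes the loss convex with a $1$-Lipschitz gradient, and gives $H'\ge1/2$.

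Since $H(\zeta_\xi)=0$, for every $n$ we obtain
\begin{equation}\label{eq:growth}
\ell_{\xi,\bD}(u,\zeta)\ge\tfrac1{16}(\zeta-\zeta_\xi)^2+b_n\,h\big(g_n(u)/n\big)\,\mathbf 1\{|\zeta-\zeta_\xi|\le2^{-n}\}.
\end{equation}
The loss vanishes on $(\bigcap_iD_i)\times\{\zeta_\xi\}$, and by \eqref{eq:growth} it is positive elsewhere.

\emph{(ii)} If $B$ has radius $r$, then \eqref{eq:growth} gives $\mu(n,B)=\min\{4^{-n}/16,\ b_nh(3r^2/n)\}$.

\emph{(iii)} In the first family, the derivatives of order $k$ of the $i$th terms of both series are $\mathcal O(b_i2^{ik})$ on compact sets. These bounds are summable for every $k$. For the second family, suppose $D_i=B$ for $i\ge n$, and let $r$ be the radius of $B$. Outside $B$ we have $g_n(u)\ge2r\dist(u,B)$. Moreover, $h(a)/a^2$ is bounded away from zero on bounded subsets of $(0,\infty)$. So \eqref{eq:growth} gives quadratic growth on the part of $\Xi$ where $|\zeta-\zeta_\xi|\le2^{-n}$. On the rest of the bounded set $\Xi$, the loss is at least $4^{-n}/16$.

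\emph{(iv)} We first show that the loss near a point depends on finitely many entries. Suppose that
\begin{equation}\label{eq:local}
N\ge(\|u\|+1)^2\qquad\text{and}\qquad|\zeta-\zeta_\xi|>3\cdot2^{-N},
\end{equation}
and that $(\xi',\bD')$ shares its first $N$ entries with $(\xi,\bD)$. The terms with $i\le N$ are the same in the two losses. For $i>N$, both $\zeta'_{i-1}$ and $\zeta_\xi$ lie in $[\zeta_N,\zeta_N+2^{-N}]$. Hence, on one neighborhood of $(u,\zeta)$, we have $\chi_i'=0$ and $g_i'/i<1$ for all $i>N$, where the primes refer to $(\xi',\bD')$. All terms with $i>N$ vanish there, in both losses. So the losses agree near $(u,\zeta)$.

Call a query a \emph{hit} if its coordinate $\zeta$ equals $\zeta_\xi$. Any other query satisfies \eqref{eq:local} for all large $N$. Fix the seed, and suppose that the first hit for $\xi$ is the $k$th query. Choose $N$ so that the earlier queries satisfy \eqref{eq:local}. Every $\xi'$ with the same first $N$ bits then produces the same first $k-1$ answers, and hence the same $k$th query. Thus $\zeta_\xi$, and with it $\xi$, is determined by the finite tuple $(k,\xi_1,\dots,\xi_N)$. Only countably many $\xi$ can therefore lead to a hit. By Fubini's theorem, almost surely there is no hit. Consequently, the probability that the first $K$ queries all satisfy \eqref{eq:local} tends to $1$ as $N\to\infty$.
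\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
We use the first family of Lemma~\ref{lem:hide} for part (i) and the second for part (ii). Probabilities refer to the seed and the random bits $\xi$. Fix $c_m\in(0,1/4]$ such that, for every integer $L\ge1$, a ball of radius $r$ in $\R^m$ contains $L$ disjoint balls of radius $4c_mrL^{-1/m}$.

\paragraph{Form of the instance.}
We construct balls $B_j$ of radii $r_j$ with $4B_{j+1}\subseteq B_j$, signs $\sigma_j\in\{1,-1\}$, and a list $\bD$. With $\kappa_j=\kappa_{B_j}$ from \eqref{eq:kappa}, the objective is given by
\begin{equation}\label{eq:psi}
\psi_\sigma=\sum_{j:\,\sigma_j=\sigma}a_j(\kappa_j-\kappa_{j+1}),\qquad a_j=\lambda'2^{-j}r_{j+1}^s .
\end{equation}
The $j$th term is nonnegative and has $C^s$ norm $\mathcal O(\lambda'2^{-j})$. We fix $\lambda'>0$, depending only on $m$ and $s$, so that $\|\psi_\sigma\|_{C^s}\le1/40$ for every choice of the balls. The numbers $a_j$ decrease.

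Let $\Phi^{(j)}$ be the objective obtained by replacing $\kappa_{j+1},\kappa_{j+2},\dots$ by zero in \eqref{eq:psi}. It obeys the same bounds. It depends on $r_{j+1}$, but not on the center of $B_{j+1}$ or on later choices. The final objective $\Phi$ agrees with $\Phi^{(j)}$ near every point with $v\notin4B_{j+1}$.

\paragraph{The stages.}
Start with the ball $B_1$ of radius $1/4$ about the origin, the sign $\sigma_1=1$, the constant list $\bD^{(1)}=(B_1,B_1,\dots)$, and $K_0=N_0=1$. At stage $j$, the balls $B_1,\dots,B_j$, the signs $\sigma_1,\dots,\sigma_j$ and a list $\bD^{(j)}$ are given. Let $i=i(j)$ be the least index with $\sigma_i=\dots=\sigma_j$. We maintain the property that $\bD^{(j)}$ equals $B_i$ from some position $n_j$ on. The stage has four steps.

\begin{enumerate}
\item Choose $K_j>K_{j-1}$ and set $r_{j+1}=c_mr_j(2^{j+1}K_j)^{-1/m}$. Then $a_j$ equals $K_j^{-s/m}$ times a positive number that is already fixed. Since $\rho_K=o(K^{-s/m})$, we can take $K_j$ so large that
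\begin{equation}\label{eq:Kj}
j\rho_{K_j}<\min\big\{a_j/4,\ r_i^2/2,\ \mu(n_j,B_i)\big\}.
\end{equation}

\item Run the method for $K_j$ calls on $(\Phi^{(j)},\ell_{\xi,\bD^{(j)}})$, and call this the \emph{trial run}. Mark the component $v$ of each query and the components $u$ and $v$ of the last output. There are at most $2K_j$ marked points. The ball $B_j$ contains $2^{j+1}K_j$ disjoint balls of radius $4r_{j+1}$. One of them contains a marked point with probability at most $2^{-j}$. Let this ball be $4B_{j+1}$.

\item Take $N_j>\max\{N_{j-1},n_j\}$ from Lemma~\ref{lem:hide}(iv), applied to the trial run with $\delta=2^{-j}$.

\item Either \emph{switch} or \emph{stay}, according to a rule specified below. To switch, set $\sigma_{j+1}=-\sigma_j$, and obtain $\bD^{(j+1)}$ by replacing the entries of $\bD^{(j)}$ after position $N_j$ with $B_{j+1}$. To stay, set $\sigma_{j+1}=\sigma_j$ and $\bD^{(j+1)}=\bD^{(j)}$.
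\end{enumerate}

The first $N_j$ entries never change after stage $j$, so the lists have a limit $\bD$. The final instance is $(\Phi,\ell_{\xi,\bD})$. By steps 2 and 3, there is an event $G_j$ with $\PP(G_j)\ge1-2^{1-j}$ on which the final instance gives the same answers as the trial instance at all trial queries, and no marked point lies in $4B_{j+1}$. On $G_j$, the two runs coincide up to time $K_j$, and the output at that time has $u,v\notin4B_{j+1}$.

\paragraph{A small residual forces the decision.}
We claim that, in the run on the final instance,
\begin{equation}\label{eq:force}
G_j\ \text{ and }\ \sigma_jt_{K_j}<\tfrac12\qquad\Longrightarrow\qquad\cE_{K_j}>j\rho_{K_j}.
\end{equation}
Let $i=i(j)$. On $3B_i\setminus4B_{j+1}$ we have $\kappa_k=1$ for $k\le i$ and $\kappa_k=0$ for $k>j$. Only the terms $k=i,\dots,j$ of \eqref{eq:psi} contribute there. They all have the sign $\sigma_j$, and their factors $\kappa_k-\kappa_{k+1}$ sum to one. Hence
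\begin{equation}\label{eq:shell}
\psi_{\sigma_j}\ge a_j\quad\text{and}\quad\psi_{-\sigma_j}=0\qquad\text{on }3B_i\setminus4B_{j+1}.
\end{equation}
Consider the output at time $K_j$. If $u\notin2B_i$, then $\cE_{K_j}\ge\mu(n_j,B_i)$ by Lemma~\ref{lem:hide}(ii), because $D_{n_j}=B_i$. If $u\in2B_i$, then \eqref{eq:shell} shows that \eqref{eq:gap} applies. In this case either $v\notin3B_i$, and the gap is at least $r_i^2/2$, or $v\in3B_i$, and the gap is at least $a_j(t_{K_j}-\sigma_j)^2\ge a_j/4$. In every case \eqref{eq:Kj} gives \eqref{eq:force}.

\paragraph{Part (i).}
Switch at every stage. The radii tend to zero, so the learning solution is unique. By the Borel--Cantelli lemma, almost surely $G_j$ holds for all large $j$. The signs alternate, so if $t_K$ converges, then $\sigma_jt_{K_j}<1/2$ for infinitely many $j$. By \eqref{eq:force}, this gives $\limsup_K\cE_K/\rho_K=\infty$. By Fubini's theorem, the conclusion holds almost surely for some fixed $\xi$.

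\paragraph{Part (ii).}
Switch at stage $j$ exactly when $\PP(\sigma_jt_{K_j}\ge1/2)\ge3/4$ in the trial run.

Suppose that there are infinitely many switches. At each switching stage, the final run satisfies $\PP(\sigma_jt_{K_j}\ge1/2)\ge3/4-2^{1-j}$. Both signs occur at infinitely many switching stages. By the reverse Fatou lemma, $t_K\ge1/2$ infinitely often with probability at least $3/4$, and the same holds for $t_K\le-1/2$. Thus, for some fixed $\xi$, the sequence $x_K$ fails to converge with probability at least $1/2$. This contradicts the hypothesis.

Hence there are finitely many switches. The list $\bD$ is then eventually constant, and the loss has quadratic growth by Lemma~\ref{lem:hide}(iii). For all large $j$, the trial run has $\PP(\sigma_jt_{K_j}<1/2)>1/4$. By \eqref{eq:force}, the final run satisfies
\[
\PP\big(\cE_{K_j}>j\rho_{K_j}\big)\ge\tfrac14-2^{1-j}.
\]
The reverse Fatou lemma gives $\limsup_K\cE_K/\rho_K=\infty$ with probability at least $1/4$, and the same bound holds for some fixed $\xi$. \qed

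\end{document}
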